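# Collaborative Bandits with Forged Feedback: A Cube-Root Limit for Transparent Penalty Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

When $M$ agents pool their data on a $d$-dimensional linear bandit for $T$ steps, the per-agent regret falls by a factor of $\sqrt M$. Krishnamurthy et al. proposed to retain this gain among strategic agents by sharing all statistics and charging a penalty that is bounded below, unbounded above, and small in expectation. Their equilibrium analysis covers a restricted family of deviations. We show that these guarantees cannot be extended to all deviations.

Call a Bayesian Nash equilibrium *transparent* if, on the equilibrium path, the principal withholds no information about the parameter. For $d^2\le M\le T$ and large $T$, we give a prior under which every transparent equilibrium of every mechanism with nonnegative penalties has average regret plus penalty $\Omega(\sqrt T\,(d^2/M)^{1/3})$. The penalties may be arbitrarily large.

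The bound is tight up to logarithms for one safe and one risky arm, over known priors on a small fixed interval. If penalties may depend on the true parameter, which the lower bound permits, it is tight up to logarithms and powers of $d$, for known finitely supported priors and finite action sets known in advance.

## 1. Introduction

Agents who face the same linear bandit can divide the work of exploration. If they cooperate, each has regret $\tilde O(d\sqrt{T/M})$ in place of $\tilde O(d\sqrt T)$ (Wang et al., 2020). A self-interested agent, however, would rather use the data of others than produce its own (Jung et al., 2020).

Krishnamurthy et al. (2024) address this with an agent protocol, LsHon, and a penalty rule, MonPen. The principal sees neither actions nor rewards. It collects reports, returns the pooled statistics to everyone, and fines agents whose reports disagree with the rest. The fine is designed to have a small mean for an honest agent and an infinite mean for a free-rider. The stated guarantee is an equilibrium with regret $\tilde O(d\sqrt{T/M})$ and expected penalty $O(1)$.

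The deviations in that analysis are a fixed shift of the report and a fixed change of the design matrix. An agent can do more. It can forge data, track how suspicious the forgery looks, and stop in time. One might hope that a better penalty would deter this too, since the fines have no upper limit.

> **Research Question.** *If the principal shares what it learns and may levy arbitrarily large fines, how much of the $\sqrt M$ gain survives against all deviations?*

### 1.1. Our contributions

**Lower bound.** In fixed dimension, at most a factor of order $M^{1/3}$ survives.

**Theorem 1** (Informal, see Thm. 4 and Cor. 1). *Let $d^2\le M\le T$, with $T$ large and penalties nonnegative. For some prior, every transparent equilibrium has average regret plus penalty $\Omega(\sqrt T(d^2/M)^{1/3})$. For some prior, every transparent equilibrium with average penalty at most $d\sqrt{T/M}$ has regret $\Omega(\sqrt T(d^2/M)^{1/4})$.*

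The formal statement also allows limited subsidies, as in MonPen, and approximate equilibria. It holds even if the principal learns the true parameter before setting the fines.

**Mechanisms.** Two constructions attain the exponent $1/3$. Both broadcast every message, use nonnegative penalties, and give exact equilibria against all strategies.

**Theorem 2** (Informal, see Thm. 5). *For one safe and one risky arm, $M\le T$, and any known prior on $[-1/500,1/500]$, penalties computed from reports alone achieve average regret plus penalty $\tilde O(\sqrt T M^{-1/3})$.*

**Theorem 3** (Informal, see Thm. 6). *Let $d,M\le T$, let the prior be known and finitely supported, and let the action sets be finite and known in advance. If penalties may depend on the true parameter, average regret plus penalty $\tilde O(d^{11/6}\sqrt T M^{-1/3})$ is achievable.*

**Methods.** The lower bound uses a forgery that raises the probability of *every* event the principal can see by a factor close to one. The expectation of every nonnegative fine rises by at most the same factor, however heavy its tail.

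## 2. Setting & Preliminaries

**Bandit setting.** At step $t\in[T]$, each agent $a\in[M]$ picks $x_{a,t}$ from a common set $\mathcal X_t$ in the unit ball of $\mathbb R^d$. It privately observes $\langle\theta,x_{a,t}\rangle$ plus independent $\mathcal N(0,1)$ noise, where $\|\theta\|_\infty\le1$. Its regret is
$$R_a=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle\theta,x-x_{a,t}\rangle .$$

**Mechanisms.** Before each step, and after the last, the principal and the agents may exchange any fixed finite number of messages over private links. Every participant has independent coins, drawn at the start. The principal commits to its messaging rule and to a total penalty $P_a$ for each agent, computed from the messages and its coins.

The mechanism has *floor* $-s$, with $s\ge0$, if $P_a\ge-s$ always. It has *late verification* if $P_a$ may also depend on $\theta$. Such penalties are settled after step $T$.

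**Strategic agents.** The parameter $\theta$ is drawn from a commonly known prior. Agent $a$ minimizes its cost $\mathbb E[R_a+P_a]$, using any rule for choosing actions and messages. A profile is an *$\varepsilon$-equilibrium* if no agent can lower its cost by more than $\varepsilon$, and an *equilibrium* if $\varepsilon=0$. A profile that is an equilibrium for each fixed $\theta$ is also one for each prior. We write $\bar R$ and $\bar P$ for the averages of $\mathbb ER_a$ and $\mathbb EP_a$ over agents.

**Transparency.** Let $H_{a,t}$ be everything agent $a$ knows just before it acts at step $t$, including its coins. Let $\Pi_t$ be the list of messages sent on all links by then.

**Definition 1.** *A profile is* transparent *if, for all $a$ and $t$, the conditional law of $\theta$ given $H_{a,t}$ almost surely equals its conditional law given $(H_{a,t},\Pi_t)$.*

Every profile is transparent when all messages are broadcast. LsHon under MonPen is also transparent, because after each communication event every agent holds the sufficient statistics of all data collected so far. MonPen charges at least $-1/c_2$ per event. For fixed parameters $c_1,c_2$, it therefore has $s=O(d\log(MT))$.

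## 3. Construction and Protocol Sketch

This section gives intuition for $d=1$. Appendix D describes the mechanisms, Appendix E states the results, and Appendix F proves them.

**Hard instance.** The safe arm has mean $0$. The risky arm has mean $\Delta$ with probability $1/4$ and $-\Delta$ otherwise, where $\Delta\ll T^{-1/2}$. The group needs about $\Delta^{-2}$ risky pulls to learn the sign. Until then, transparency lets each agent see that a risky pull loses about $\Delta$.

**Agent deviation.** An agent can skip these pulls and invent the rewards, stopping when their sum leaves $[-\sqrt T,\sqrt T]$. The likelihood ratio of this forgery is at most $1+O(\Delta\sqrt T)$. An expected fine of $F$ therefore buys only $O(F\sqrt T)$ pulls. Avoiding regret of order $\Delta T$ in this way requires $MF\sqrt T\gtrsim\Delta^{-2}$. Setting $F=\Delta T$ gives $F\approx\sqrt TM^{-1/3}$.

**Principal protocol.** The matching mechanism asks about $M^{2/3}$ agents for one bit each, a guess of whether the mean is high or low. A guess is fined when the other bits contradict it. Each polled agent pays at most about $\sqrt T$ in expectation, and the other agents pay nothing.

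## 4. Conclusion

Unbounded fines do not make exploration cheap to enforce when information is shared and agents can forge data. For a safe arm and a risky arm of small mean, the best worst-case gain in a transparent equilibrium with nonnegative fines is $M^{1/3}$, up to logarithms. Within this model, a mechanism that recovers $\sqrt M$ must withhold information or be able to pay agents.

## A. Preliminaries

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The constants $C$ and $T_0$ are absolute and sufficiently large. The notation $\tilde O$ hides powers of $\log T$.

### A.1. Math Fundamentals

**Claim 1** (Strategy spaces). *Suppose that action sets are finite, all messages are broadcast, and there are finitely many transcripts. Then each agent's strategies can be represented by a compact, convex, metrizable subset of a locally convex space. Given $\theta$, the probability of any record of actions and messages is jointly continuous, and affine in each agent's strategy.*

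*Proof.* We use the sequence form (von Stengel, 1996) with a weak topology, in the spirit of Milgrom and Weber (1985). Let $\omega$ be a record of public messages and of the agent's own moves. Let $r_\omega(y)$ be the product of the probabilities that the strategy assigns to those moves, as a function of the rewards $y$ seen before the last move.

The families $(r_\omega)$ that arise are exactly the nonnegative solutions of linear equations: the empty record has weight one, and at each decision the weights of the available moves sum to the preceding weight. They form a bounded, convex, weak-* closed subset of a finite product of $L^\infty$ spaces. This set is compact and metrizable.

Given $\theta$, the probability of a record has one factor from the principal and one from each agent. An agent's factor is the integral of $r_\omega$ against a Gaussian density, which is linear and weak-* continuous. □

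By dominated convergence, continuity persists after integrating bounded costs against a prior.

**Claim 2** (Response curves). *Let $f(\theta)=\mathbb E\,g(Y_1,\dots,Y_t)$, where $g$ takes values in $[0,1]$ and the $Y_i$ are i.i.d. $\mathcal N(\theta,1)$. Then $|f'|\le\sqrt{tf(1-f)}$ and $|f''|\le t$. If $f$ is not constant, then $0<f<1$ everywhere.*

*Proof.* Put $W=\sum_i(Y_i-\theta)$. Differentiating the density gives $f'=\operatorname{Cov}(g,W)$ and $f''=\operatorname{Cov}(g,W^2)$. Apply Cauchy–Schwarz, using $\operatorname{Var}g\le f(1-f)\le1/4$, $\operatorname{Var}W=t$ and $\operatorname{Var}W^2=2t^2$. If $f(\theta)\in\{0,1\}$ for some $\theta$, then $g$ is constant almost everywhere. □

## B. Technical Lemmas

We use the following known results.

**Lemma 1** (Pinsker's inequality). *For a binary variable $\xi$ and random elements $A,\Pi$,*
$$\mathbb E\big[(\mathbb P(\xi=1\mid A,\Pi)-\mathbb P(\xi=1\mid\Pi))^2\big]\le\tfrac12I(\xi;A\mid\Pi).$$

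**Lemma 2** (Glicksberg, 1952). *A correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if it has a closed graph and nonempty convex values.*

**Lemma 3** (Luenberger, 1969, §8.3). *Let $x^*$ minimize a convex function $G$ on a convex set, subject to finitely many convex constraints $g_k\le0$ that some point satisfies strictly. Then there are $\ell_k\ge0$ with $\ell_kg_k(x^*)=0$ such that $x^*$ minimizes $G+\sum_k\ell_kg_k$ on the whole set.*

**Lemma 4** (Abbasi-Yadkori et al., 2011). *A single agent running OFUL has expected regret $O(d\sqrt T\log T)$.*

## C. Related Work

**Strategic agents.** Free-riding on experimentation goes back to Bolton and Harris (1999). Kremer et al. (2014) induce exploration by concealing information, which transparency excludes. Chen et al. (2023) deter fabricated data in mean estimation at a constant-factor loss. Their agents evaluate worst-case risk, and their mechanism corrupts the data it returns.

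Barnea et al. (2026) obtain near-cooperative regret in Bayesian bandits without money, through information sharing. Theorem 4 rules out a guarantee of that strength for transparent equilibria when neither actions nor rewards can be verified, even with fines. We know of no earlier lower bound that separates equilibrium cost from cooperative regret in the penalty model of Krishnamurthy et al. (2024).

**Moral hazard.** Mirrlees (1999) showed that rare, severe punishments can enforce effort almost for free under Gaussian noise. Holmström and Milgrom (1987) observed that an agent who tracks its own performance can defeat such schemes. Our stopped forgery uses their idea. Sannikov and Skrzypacz (2007) and Sugaya and Wolitzky (2023) give related limits on incentives under noisy monitoring. Deriving payments from multipliers is standard (Grossman and Hart, 1983).

**Elicitation and aggregation.** Our first mechanism scores an agent against its peers, as in Miller et al. (2005). It leaves an uninformed agent indifferent between two reports, like the optimal scoring rules of Li et al. (2022). The second uses low-switching optimism (Abbasi-Yadkori et al., 2011). Its tolerance for slightly biased reports parallels the tolerance for a few corrupt agents in Mitra et al. (2022). Lemma 6 adapts an inequality for public discussion due to Maurer (1993) and Ahlswede and Csiszár (1993).

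## D. Complete Description of the Mechanisms

Both mechanisms broadcast every message. They poll disjoint groups of agents. The members of a group simultaneously send one bit $z_a$ each, and agents send nothing else.

Let $h$ be the public history at which agent $a$'s poll is announced. The agent's *response curve* is
$$f_{a,h}(\theta)=\mathbb P(z_a=1\mid\theta,h).$$
The agent has had no influence on $h$. So this curve is defined by its strategy even when $h$ has probability zero, and it is affine in that strategy. Given $\theta$ and $h$, the bits of a poll are independent.

### D.1. PeerPoll: Penalties from Reports Alone

Let $d=1$ and $\mathcal X_t=\{0,1\}$, and let the prior $\mu$ be supported on $[-w_0,w_0]$, where $w_0=1/500$. Fix an integer $1\le\rho\le\sqrt T$ and set
$$J=\lfloor\log_2(T/\rho)\rfloor,\qquad B=(J+2)\rho,\qquad q=\frac{w_0^2}{4T},\qquad w_j=w_02^{-j},\qquad\delta_j=q^{2(J-j)+1}.$$
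Stage $j\in\{0,\dots,J-1\}$ has length $n_j$, a group of $m_j$ agents, and a stake $F_j$, where
$$n_j=2^j\min(2^j,\rho),\qquad\gamma_j=w_j\sqrt{n_j},\qquad m_j=1+\Big\lceil\frac{125000}{\gamma_j^2}\log\frac2{q\delta_0}\Big\rceil,\qquad F_j=\frac{2020B}{\gamma_j}.$$
These choices give
$$\sum_{i\le j}n_i\le2n_j\le T,\qquad n_jw_j\le\rho,\qquad Tw_J\le\rho,\qquad 4q\le\frac{w_0^2\rho^2}T\le\gamma_j^2\le w_0^2.\tag1$$

For an agent in group $j$, let $K_a$ be the set of strategies with $f'_{a,h}(0)\ge\sqrt{n_j}/5$ at each of its polls. For other agents, let $K_a$ contain all strategies. Put $K=\prod_aK_a$.

Fix $\sigma\in K$. By Claim 2, every string of bits has positive likelihood. Bayes' rule therefore defines a posterior $\mu_h$ at every public history $h$. A history at the start of stage $j\le J$ is

- *narrow* if $\mu_h(|\theta|>w_j)<q\delta_j$;
- *settled* if $\min\{\mu_h(\theta<0),\mu_h(\theta>0)\}\le\delta_j$.

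At the start of stage $j<J$, the principal announces a decision drawn from a lottery $\chi_h$.

| Decision | Allowed when | Effect |
|---|---|---|
| Stop | $h$ is settled or is not narrow | Communication ends |
| Skip | $\mu_h(\theta>w_j/2)\le\delta_j$ and $\mu_h(\theta<-w_j/2)\le\delta_j$ | $n_j$ steps pass |
| Poll $(L,U)$ | $\mu_h(L),\mu_h(U)\ge\delta_j$ and $\mu_h(\lvert\theta\rvert>w_j)\le q\delta_j$ | $n_j$ steps pass, then group $j$ reports |

The pair $(L,U)$ is either $((-\infty,0),(w_j/2,\infty))$ or $((-\infty,-w_j/2),(0,\infty))$. If neither Stop nor Skip is allowed, one of the two polls is. Communication also ends on reaching stage $J$.

Let $\mu_{h,-a}$ be the posterior given $h$ and the other bits of the poll. A polled agent pays
$$P_a=F_j\left[z_a\frac{\mu_{h,-a}(L)}{\max(\mu_h(L),\delta_j)}+(1-z_a)\frac{\mu_{h,-a}(U)}{\max(\mu_h(U),\delta_j)}\right].\tag2$$
All other agents pay nothing. Appendix F.2 selects $\sigma$ and $\chi$.

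### D.2. LatePoll: Penalties with Late Verification

Here the action sets are finite and known in advance. Set
$$\alpha=(d/M)^{1/3},\qquad J=\lceil d\log_2(1+T^2)\rceil,\qquad\beta=\alpha(1+\sqrt J),\qquad m=\lceil50\alpha^{-2}\log(2JT)\rceil.$$
Form $J$ groups of size $m$. Start from $V=(\alpha^2/d)I$ and $\hat\theta=0$, and repeat the following phase until time runs out.

1. The *reference action* $x_t$ maximizes $\langle\hat\theta,x\rangle+\beta\|x\|_{V^{-1}}$ over $\mathcal X_t$. Let $S$ be the sum of $x_tx_t^\top$ over the phase so far. End the phase once the top eigenvalue $\kappa$ of $V^{-1/2}SV^{-1/2}$ is at least $1$.
2. Let $u$ be a corresponding unit eigenvector and put $v=V^{1/2}u$. Poll the next group. Clip the mean of its bits to $[\Phi(-1),\Phi(1)]$, call the result $\bar z$, and put $\hat y=\langle v,\hat\theta\rangle+\Phi^{-1}(\bar z)$.
3. Add $vv^\top$ to $V$. Set $\hat\theta=V^{-1}\sum v\hat y$, summing over completed phases.

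The history $h$ at the start of a phase determines its reference actions and $v$, so we regard the poll as announced at $h$.

The weights $g_t=\langle x_t,V^{-1/2}u\rangle/\kappa$ satisfy $\sum_tg_tx_t=v$ and $\sum_tg_t^2\le1$. By weighting its rewards and adding noise, an agent who plays the reference actions can form a sample from $\mathcal N(\langle v,\theta\rangle,1)$. The *honest strategy* always plays the reference action and reports whether this sample exceeds $\langle v,\hat\theta\rangle$. Its response curve is $f_h^0(\theta)=\Phi(\langle v,\theta-\hat\theta\rangle)$. The penalties are given in (5) below.

## E. Results and Discussion

For $1\le\rho\le\sqrt T$, put $\Delta=\rho/(dT)$. The instance $\mathcal I_\rho$ has the fixed action set $\{0,1\}^d/\sqrt d$ and parameter $\theta=\sqrt d\,\Delta\,\xi$. The signs $\xi_i\in\{\pm1\}$ are independent, with $\mathbb P(\xi_i=1)=1/4$.

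**Theorem 4.** *Let $d^2\le M\le T$ and $T\ge T_0$. On $\mathcal I_\rho$, take any mechanism with floor $-s$, possibly with late verification, and any transparent $\varepsilon$-equilibrium. If*
$$\rho^4+\rho^2\sqrt T\,(\bar P+s)+dT\rho\,\varepsilon\ \le\ c\,\frac{d^2T^2}M,\qquad c=20^{-4},\tag3$$
*then $\mathbb ER_a\ge\rho/20$ for every agent $a$.*

**Corollary 1.** *Let $d^2\le M\le T$ and $T\ge T_0$. For each statement below there is an instance on which it holds for every transparent equilibrium of every mechanism with floor $-s$.*

1. *$\bar R+\bar P+s=\Omega(\sqrt T(d^2/M)^{1/3})$.*
2. *If $\bar P+s\le d\sqrt{T/M}$, then $\bar R=\Omega(\sqrt T(d^2/M)^{1/4})$.*
3. *Let $k\ge1$ and $M\ge2k^4d^2/c$. If $\bar R<\frac k{20}d\sqrt{T/M}$, then $\bar P+s\ge c\sqrt T/(2k^2)$.*

*Proof.* For the first, take $\rho=\sqrt T(cd^2/(2M))^{1/3}$. Either $\bar P+s>\rho$, or (3) holds. For the second, take $\rho^2=cdT/(2\sqrt M)$, for which (3) holds. For the third, take $\rho=kd\sqrt{T/M}$. Then (3) must fail, while its first term is at most half its right side. □

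The second statement applies to the guarantees stated for LsHon and MonPen. Suppose $M/d^2$ and $T/M$ exceed suitable powers of $\log T$. Then regret $\tilde O(d\sqrt{T/M})$ with expected penalty $O(1)$ is incompatible with equilibrium against all strategies. No other penalty function with a comparable floor can repair this.

**Theorem 5.** *Let $d=1$, $\mathcal X_t=\{0,1\}$ and $T\ge T_0$, and take any prior on $[-1/500,1/500]$. Let $1\le\rho\le\sqrt T$ be an integer with $M\ge C(T/\rho^2)\log^3T$. Some broadcast mechanism with nonnegative penalties and no late verification has an equilibrium with*
$$\max_a\mathbb ER_a=O(\rho\log T),\qquad\bar P=O\Big(\frac{T^{3/2}\log^4T}{M\rho^2}\Big).$$
*Moreover, for every $M\le T$, some such mechanism has an equilibrium with $\bar R+\bar P=O(\sqrt TM^{-1/3}\log^2T)$.*

For $d=1$, the instances $\mathcal I_\rho$ belong to this class. So Theorems 4 and 5 determine the trade-off for transparent equilibria with nonnegative penalties. Up to logarithms, a regret target $\rho$ between $\sqrt{T/M}$ and $\sqrt TM^{-1/4}$ has a worst-case price of $T^{3/2}/(M\rho^2)$ in average fines. At the cooperative regret, this price equals the regret of learning alone.

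The dependence on $s$ is also necessary. Take $\rho=\tilde O(\sqrt{T/M})$ in Theorem 5 and refund the constant $\bar P$ to every agent. The result has cooperative regret, zero average penalty, and $s=\tilde O(\sqrt T)$.

**Theorem 6.** *Let $d,M\le T$ and $T\ge T_0$. Let the prior be finitely supported and the action sets finite and known in advance. Some broadcast mechanism with nonnegative penalties and late verification has an equilibrium with $\bar R+\bar P=\tilde O(d^{11/6}\sqrt TM^{-1/3})$.*

## F. Missing Proofs from Section E

### F.1. Proof of Theorem 4

Identify an action with a subset $x\subseteq[d]$. Its mean is $\Delta\sum_{i\in x}\xi_i$, which is at most $\rho/T$ in absolute value. Each coordinate that is wrongly included or wrongly omitted costs $\Delta$, so total regret lies in $[0,\rho]$. By (3) and $M\ge d^2$, we have $\rho\le\sqrt T/20$. Also $\Delta\ge T^{-3/2}$.

Fix a coordinate $i$, and put
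$$p_{a,t}=\mathbb P(\xi_i=1\mid H_{a,t}),\qquad\pi_t=\mathbb P(\xi_i=1\mid\Pi_t),\qquad F_a=\mathbb EP_a+s.$$
Each $F_a$ is nonnegative, and finite by (3). Call step $t$ *costly* for $a$ if $i\in x_{a,t}$ and $p_{a,t}\le2/5$.

**Lemma 5** (Few costly steps). *The expected number of costly steps of agent $a$ is at most $51\rho^2+120\sqrt TF_a+30\varepsilon/\Delta$.*

*Proof.* Define *marked* steps recursively. A step is marked if it is costly and the sum $S$ of the rewards at earlier marked steps satisfies $|S|\le\sqrt T$. Whether step $t$ is marked is a function of $H_{a,t}$. Let $N$ be the number of marked steps and put $n=\mathbb EN$.

*The deviation.* The agent keeps a virtual history and runs its equilibrium strategy on it, sending the messages that strategy prescribes. At an unmarked step it plays the prescribed action and records the reward.

At a marked step with prescribed action $x$, it plays $x\setminus\{i\}$ but records $x$. It records the observed reward if that lies in $[-\sqrt T,\sqrt T]$. Otherwise it records a fresh standard normal variable conditioned on that interval.

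Let $\mathbb Q$ be the joint law of $\theta$ and the whole play, with the virtual history in place of $a$'s true one. Let $\mathbb P$ be the equilibrium law.

*The penalty.* Put $\zeta=8e^{-(\sqrt T-1)^2/2}$. For $T\ge T_0$ we have $T\zeta\le\Delta$. At a marked step, let $u$ be the mean of $x\setminus\{i\}$. The reward is replaced with probability at most $\zeta/4$.

On $[-\sqrt T,\sqrt T]$, the conditioned normal density is at most $2\varphi(y)\le4\varphi(y-u)$. So the recorded reward lies in this interval and has density at most $(1+\zeta)\varphi(y-u)$. Under $\mathbb P$ its density is $\varphi(y-u-\Delta\xi_i)$. All other transitions agree.

Under $\mathbb Q$, the sum $S$ never exceeds $2\sqrt T$ in absolute value. Hence
$$\log\frac{d\mathbb Q}{d\mathbb P}\le\sum_{t\text{ marked}}\Big(\zeta-\Delta\xi_i(y_t-u_t)+\frac{\Delta^2}2\Big)\le T\zeta+2\Delta\sqrt T+\frac32\Delta\rho\le3\Delta\sqrt T.$$
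Since $\Delta\sqrt T\le1/20$, this gives $d\mathbb Q/d\mathbb P\le1+4\Delta\sqrt T$. The variable $P_a+s$ is a nonnegative function of $\theta$ and the virtual play. Its expectation therefore rises by at most $4\Delta\sqrt TF_a$.

*The regret.* The deviator's true regret is $G=R_a+\Delta\xi_iN$, where $R_a$ and $N$ are computed from the virtual play. Note that $0\le G\le\rho$. Marked steps are costly, so
$$\mathbb E[\xi_iN]=\sum_t\mathbb E\big[\mathbf 1\{t\text{ marked}\}(2p_{a,t}-1)\big]\le-n/5.$$

Let $\mathbb Q'$ be the law under the same deviation with no rewards replaced. A direct coupling gives $\mathrm{TV}(\mathbb Q,\mathbb Q')\le T\zeta\le\Delta$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q')=\Delta^2n/2$. By Pinsker's inequality,
$$\mathbb E_{\mathbb Q}G\le\mathbb ER_a-\frac{\Delta n}5+\rho\Big(\frac{\Delta\sqrt n}2+\Delta\Big).$$

*Combining the two.* The deviation gains at most $\varepsilon$, so
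$$\frac n5\le\frac{\rho\sqrt n}2+\rho+4\sqrt TF_a+\frac\varepsilon\Delta.$$
Using $\rho\sqrt n/2\le n/10+5\rho^2/8$ and $\rho\le\rho^2$, we get $n\le17\rho^2+40\sqrt TF_a+10\varepsilon/\Delta$.

A costly step can be unmarked only if the final value of $|S|$ exceeds $\sqrt T$. Under $\mathbb P$, that final $S$ is a drift of size at most $\rho\le\sqrt T/20$ plus a martingale with second moment $n$. By Chebyshev's inequality, the event has probability at most $2n/T$. The expected number of costly steps is thus at most $n+T\cdot2n/T=3n$. □

**Lemma 6** (Private beliefs stay near the public belief). *For all $a$ and $t$, $\mathbb P(|p_{a,t}-\pi_t|>1/20)\le100\rho^2/T$.*

*Proof.* At any moment, let $A$ be $a$'s history and $\Pi$ the transcript. Let $D$ consist of $\theta$, the principal's coins, and the other agents' histories. We track $I(A;D\mid\Pi)$, which starts at zero.

Each message is a function of $(A,\Pi)$ or of $(D,\Pi)$. By the chain rule, appending it to $\Pi$ cannot increase the quantity. Another agent's reward is a function of $D$ and fresh noise, so it causes no increase either. A reward $y$ of agent $a$ adds
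$$I(y;D\mid A,\Pi)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(\langle\theta,x\rangle,1)\,\|\,\mathcal N(0,1)\big)\le\frac{\rho^2}{2T^2}.$$
Hence $I(\xi_i;H_{a,t}\mid\Pi_t)\le\rho^2/(2T)$.

By transparency, $p_{a,t}=\mathbb P(\xi_i=1\mid H_{a,t},\Pi_t)$. Lemma 1 gives $\mathbb E(p_{a,t}-\pi_t)^2\le\rho^2/(4T)$, and Markov's inequality finishes the proof. □

*Proof of Theorem.* Let $\tau$ be the first step with $\pi_t>7/20$, or $T+1$ if there is none. Let $\nu$ be the expected number of pulls, by all agents, that contain $i$ and precede $\tau$. Each such pull is costly or has $p_{a,t}-\pi_t>1/20$. Lemmas 5 and 6 and condition (3) give
$$\Delta^2\nu\le\Delta^2M\big(151\rho^2+120\sqrt T(\bar P+s)+30\varepsilon/\Delta\big)\le151c<\frac1{100}.$$

Fix $t\le T$, and let $O$ be the whole play before the actions of step $t\wedge\tau$. Compare its law under $\xi$ with its law when $\xi_i$ is replaced by $0$, keeping the strategies and the stopping rule fixed. By the chain rule, the KL divergence averaged over $\xi$ is at most $\Delta^2\nu/2$. The second law does not depend on $\xi_i$, and the signs are independent. Therefore
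$$I(\xi_i;O)\le I(\xi_i;O\mid\xi_{-i})\le\Delta^2\nu/2.$$

By optional stopping, $\pi_{t\wedge\tau}$ is the posterior given the stopped transcript, which is part of $O$. Lemma 1 gives $\mathbb E(\pi_{t\wedge\tau}-1/4)^2\le1/400$. If $|\pi_t-1/4|>1/10$, then also $|\pi_{t\wedge\tau}-1/4|>1/10$. So this event has probability at most $1/4$.

The event in Lemma 6 also has probability at most $1/4$. Thus $p_{a,t}\in[1/10,2/5]$ with probability at least $1/2$. In that case, either decision about coordinate $i$ is wrong with conditional probability at least $1/10$. Summing over $i$ and $t$ gives $\mathbb ER_a\ge dT\Delta/20=\rho/20$. □

### F.2. Proof of Theorem 5

We use PeerPoll. By (1), $m_j=O((T/\rho^2)\log^2T)$, so the groups fit among the $M$ agents.

**Choice of $\sigma$ and $\chi$.** The slope $f'_{a,h}(0)$ is a continuous linear functional of the strategy, because derivatives of Gaussian densities are integrable. So $K$ is compact and convex. It is also nonempty. An agent who pulls arm $1$ throughout its stage and reports whether the sum is positive has the curve $f^0(\theta)=\Phi(\sqrt{n_j}\theta)$, whose slope at zero exceeds $0.398\sqrt{n_j}$.

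Map $(\sigma,\chi)$ to the set of pairs $(\sigma',\chi')$ with two properties:

- Each $\sigma'_a$ minimizes $a$'s cost over $K_a$, against $\sigma_{-a}$, $\chi$, and the penalties (2) computed from $\sigma$.
- Each $\chi'_h$ is supported on the decisions allowed under $\sigma$.

By Claim 1, posterior probabilities, penalties and costs are continuous. The conditions in the table are closed. Lemma 2 gives a fixed point $(\sigma,\chi)$, which defines the mechanism. We must bound its regret and show that no agent gains by leaving $K_a$.

**What a poll reveals.** Consider a poll at stage $j$, and drop the index from $n_j,w_j,\gamma_j$. At most $2n$ steps have passed when the bits are sent. So every response curve has the form in Claim 2 with $t\le2n$, where the $Y_i$ are the rewards arm $1$ would have given. For every strategy, it follows that
$$|f(\theta)-f(0)-f'(0)\theta|\le\gamma^2\qquad\text{for }|\theta|\le w.\tag4$$
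For a strategy in $K_a$, Claim 2 also gives $f(0)(1-f(0))\ge1/50$ and $|f(\theta)-f(0)|\le\gamma$ on $[-w,w]$. Hence $f\in[1/100,99/100]$ on that interval.

Let $\tilde\theta$ be the average of $(z_b-f_{b,h}(0))/f'_{b,h}(0)$ over any $k\ge m_j-1$ members $b$ of the group. Given $\theta\in[-w,w]$, each term has mean within $5\gamma w\le w/100$ of $\theta$, and ranges over an interval of length at most $5/\sqrt n$. By Hoeffding's inequality, $|\tilde\theta-\theta|>w/50$ has probability at most $2e^{-k\gamma^2/125000}\le q\delta_0$. So at an allowed poll, the event
$$\mathcal E=\{|\theta|\le w,\ |\tilde\theta-\theta|\le w/50\}$$
fails with conditional probability at most $2q\delta_j$.

When communication ends at a history $h$, the *finishing rule* plays arm $1$ from then on if $\mu_h(\theta<0)\le\mu_h(\theta>0)$, and arm $0$ otherwise. Let $Z_j$ be the regret of this rule, plus $|\theta|$ times the number of steps from the start of stage $j$ until communication ends. This is a function of $\theta$ and the transcript. It bounds the regret, from stage $j$ on, of any agent who uses the finishing rule.

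**Lemma 7** (Regret). *Under $(\sigma,\chi)$, we have $\mathbb EZ_0\le B$. Also $\mathbb E[Z_j\mid h]\le B$ for every history $h$ of positive probability at which a stage-$j$ poll is announced.*

*Proof.* Whenever communication continues at a stage $l$, the posterior mass of $\{|\theta|>w_l\}$ is at most $2\delta_l\le2q$. These stages contribute at most $\sum_ln_l(w_l+2q)\le J\rho+2qT$.

After a Skip at stage $l$, the next history is narrow, since $2\delta_l<q\delta_{l+1}$. After a Poll, apply Markov's inequality to the posterior probability that $\mathcal E$ fails. This is below $q\delta_{l+1}$ except with probability $2q^2$. When it is, the next history is narrow if $|\tilde\theta|\le w_l/4$ and settled otherwise.

The initial history is narrow. So communication ends at a history that is neither narrow nor settled with probability at most $2q^2J$. At a settled history, the finishing rule has expected regret at most $qT$. A narrow, unsettled history can be final only at stage $J$, where the regret is at most $T(w_J+q)\le\rho+qT$. The total is at most $(J+1)\rho+3qT+2q^2JT\le B$. □

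**Lemma 8** (Incentives). *Against $(\sigma_{-a},\chi)$, every strategy of agent $a$ costs at least as much as some strategy in $K_a$.*

*Proof.* Let $a$ be in group $j$. Suppose its curve $f$ at a poll history $h$ has $f'(0)<\sqrt n/5$. Change its play after $h$ so that it produces $f^0$ and later uses the finishing rule. We show that the cost does not rise. Distinct poll histories of stage $j$ are disjoint events, so we can make this change at each offending one, which yields a strategy in $K_a$.

If $h$ has probability zero, the cost is unchanged. Otherwise the poll is allowed, and we condition on $h$.

*The regret.* For $|\theta|\le w$, each value of $z_a$ has probability at least $1/100$ under $\sigma_a$. For such $\theta$, the changed law of the later transcript is at most $100$ times its law under $\sigma$. By Lemma 7, the new regret after $h$ is at most $100B+Tq\delta_j\le101B$. The old regret was nonnegative.

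*The penalty.* Draw $\theta$ from $\mu_h$, then draw the other agents' bits, and then draw a fresh $\theta'$ from $\mu_{h,-a}$. By (2), a strategy with curve $f$ has expected penalty $F_j(1-A(f))$, where
$$A(f)=\mathbb E[f(\theta)\mid\theta'\in U]-\mathbb E[f(\theta)\mid\theta'\in L].$$

The variables $\theta$ and $\theta'$ have the same joint law with the other bits. Apply the bound on $\mathcal E$ to each, with $\tilde\theta$ computed from those bits. Except with probability $4q\delta_j$, we get $|\theta|\le w$ and $|\theta-\theta'|\le w/25$. Conditional on $\theta'\in L$, or on $\theta'\in U$, the exception has probability at most $4q\le\gamma^2$.

Let $\bar\theta$ be $\theta$ clipped to $[-w,w]$. The sets $L$ and $U$ are $w/2$ apart, so
$$D:=\mathbb E[\bar\theta\mid\theta'\in U]-\mathbb E[\bar\theta\mid\theta'\in L]\ge w\Big(\frac12-\frac2{25}-4\gamma^2\Big)\ge0.4w.$$
By (4) and the bound on the exception, every curve satisfies $|A(f)-f'(0)D|\le4\gamma^2$. Since $\gamma\le1/500$,
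$$A(f^0)-A(f)\ge0.198\cdot0.4\,\gamma-8\gamma^2\ge\gamma/20.$$
The expected penalty therefore falls by at least $F_j\gamma/20=101B$. □

*Proof of Theorem.* By Lemma 8, each $\sigma_a$ is a best response among all strategies, so $\sigma$ is an equilibrium.

An agent could follow $\sigma_a$ until communication ends and then use the finishing rule. Its penalty would not change, and by Lemma 7 its regret would be at most $B$. Hence $\mathbb ER_a\le B=O(\rho\log T)$.

A member of group $j$ has expected penalty at most $2F_j$, which is $O(\sqrt T\log T)$ by (1). There are $O((T/\rho^2)\log^3T)$ group members in all. This gives the bound on $\bar P$.

For the last assertion, take $\rho=\lceil\sqrt TM^{-1/3}\log T\rceil$ when $M\ge C^3\log^3T$. For smaller $M$, use no messages and no penalties, and let each agent play a Bayes-optimal strategy. By Lemma 4, its regret is $O(\sqrt T\log T)$, which is within the bound. □

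### F.3. Proof of Theorem 6

If $M<Cd^{5/2}\log^6T$, learning alone meets the bound by Lemma 4. Otherwise we use LatePoll, whose parameters then satisfy $\beta\le1$ and $mJ\le M$. Also $\alpha\ge T^{-1/2}$.

Each update doubles $\det V$, because $\|v\|_{V^{-1}}=1$. Since $vv^\top\preceq S$, the trace of $V$ is at most $\alpha^2+T$. So at most $d\log_2(1+T/\alpha^2)\le J$ phases are completed.

For an agent in a group, let $K_a$ be the set of strategies with
$$|f_{a,h}(\theta)-f_h^0(\theta)|\le\alpha/10$$
at each of its polls $h$ and each $\theta$ in the prior's support. Other agents are unrestricted. By Claim 1 and Lemma 2, the game on $K=\prod_aK_a$ with no penalties has an equilibrium $\sigma$.

**Regret.** Fix any profile in $K$ and any $\theta$ in the support. Suppose all earlier errors $e=\hat y-\langle v,\theta\rangle$ are at most $\alpha$ in absolute value. Since $V\succeq\sum vv^\top$ and $V\succeq(\alpha^2/d)I$,
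$$\|\hat\theta-\theta\|_V=\Big\|\sum ve-\frac{\alpha^2}d\theta\Big\|_{V^{-1}}\le\Big(\sum e^2\Big)^{1/2}+\frac\alpha{\sqrt d}\|\theta\|_2\le\beta.$$
The current poll then has $|\langle v,\theta-\hat\theta\rangle|\le1$. By the constraints and Hoeffding's inequality, the mean of its bits is within $\alpha/5$ of $f^0_h(\theta)$, except with probability $1/(JT)$. The function $\Phi^{-1}$ is $5$-Lipschitz on $[\Phi(-1),\Phi(1)]$, so the new error is again at most $\alpha$.

By induction, $\|\hat\theta-\theta\|_V\le\beta$ holds throughout with probability at least $1-1/T$. On this event, the reference action has regret at most $2\beta\|x_t\|_{V^{-1}}$.

Omit the last step of each completed phase. Over the remaining steps of a phase, $\sum_t\|x_t\|_{V^{-1}}^2\le d$. Any single step costs at most $2\sqrt d$. So the reference actions have expected regret at most
$$B'=2\beta\sqrt{Td(J+1)}+2\sqrt d\,(J+1)=\tilde O(\alpha d^{3/2}\sqrt T).$$
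The honest strategy lies in $K_a$, so its regret against $\sigma_{-a}$ is at most $B'$. The regret of $\sigma_a$ is no larger.

**Penalties.** Fix an agent $a$ in a group. Its strategy does not affect the probabilities $\mathbb P(h,\theta)$ of its poll histories. Gaussian laws are mutually absolutely continuous, so for each $h$ these probabilities are all zero or all positive over the support. In the first case, the constraints at $h$ can be met at no cost by playing honestly after $h$, and we discard them.

The honest strategy satisfies the remaining constraints strictly. Apply Lemma 3 and combine each pair of opposite constraints. We get real numbers $\ell(h,\theta)$ such that $\sigma_a$ minimizes
$$\mathbb ER_a+\sum_{h,\theta}\ell(h,\theta)\big(f_{a,h}(\theta)-f_h^0(\theta)\big)$$
over all strategies. By complementary slackness, the sum equals $(\alpha/10)\sum|\ell|$ at $\sigma_a$. Comparison with the honest strategy gives $\sum|\ell|\le10B'/\alpha$.

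If $a$ is polled at a history $h$ of positive probability, charge it
$$P_a=\frac{|\ell(h,\theta)|+\ell(h,\theta)\big(z_a-f_h^0(\theta)\big)}{\mathbb P(h,\theta)}\ \ge0.\tag5$$
Otherwise charge nothing. Under any strategy, the agent's cost is now the minimized expression plus the constant $\sum|\ell|$. So $\sigma$ is an equilibrium of the unrestricted game, and $\mathbb EP_a\le2\sum|\ell|\le20B'/\alpha$. Finally,
$$\bar R+\bar P\le B'+\frac{mJ}M\cdot\frac{20B'}\alpha=\tilde O\big(d^{11/6}\sqrt TM^{-1/3}\big).\qquad\square$$

## G. Limitations

The lower bound requires transparency and a floor on penalties. It says nothing about mechanisms that conceal information on the equilibrium path. Its constants are not optimized.

Without late verification, we match it only for one safe arm and one risky arm of small mean. With late verification, a gap remains between $d^{2/3}$ and $d^{11/6}$. We do not show that the exponent $1/4$ in Corollary 1 can be attained with $O(1)$ expected penalty.

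Both mechanisms depend on the prior and come from a fixed-point theorem, with no efficient algorithm. They may have other, worse equilibria, and their realized fines can be very large.
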